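# The value of known non-edges for Gaussian graphical model estimation with learned score priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the known entries of a partially known Gaussian graphical model contribute when the graph prior is available only through a learned score. We consider sparse graphs on $n$ nodes with weak edge weights $\pm\theta$ of unknown sign. There are $k=2c\,\theta^{-2}\log n$ observations, and a random fraction $n^{-\gamma}$ of the entries is known. For priors that can be denoised at noise variance $1/(2b\log n)$, we prove that the worst-case threshold for recovering almost all edges is

$$c^\star=b+2\sqrt b\,\min\{\sqrt\gamma,\,1-\sqrt b\}.$$

Above it, one evaluation of the score network suffices for every such prior. Below it, $\exp(n^{\Omega(1)})$ evaluations can fail, even for an equivariant score with superpolynomially small error. For the same hard priors, the exact score succeeds at every $c>b$ with no known entries. Thus, score error alone raises the threshold from $b$ to $2\sqrt b-b$, and a vanishing fraction of known non-edges removes the whole loss.

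## 1 INTRODUCTION

In a Gaussian graphical model (GGM), the zeros of the precision matrix are the non-edges of a conditional independence graph. Sevilla, Marques and Segarra (2024) estimate this graph with the help of a graph neural network trained by denoising score matching. Their Langevin sampler combines the learned score with the observations and with a set of adjacency entries known in advance.

They report that the method loses its advantage when no entry is known, and they repair this by fixing some entries through a bootstrap. This raises a question: *what do the known entries provide, and can the observations provide it instead?*

**Related work and limitations.** The sample complexity of GGM selection under sparsity is well studied (Wang et al., 2010; Misra et al., 2020). So are recovery thresholds for a hidden graph from a known family with independent edge observations (Hou and Liu, 2026). These results do not concern priors accessed through a learned score.

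For score-based priors, posterior sampling is intractable in the worst case (Gupta et al., 2024). Positive results use exact scores (Bruna and Han, 2024; Parulekar et al., 2025) or restrict the prior, for instance to log-concave or sparse signals (Xun et al., 2025; Lee et al., 2026). It is also recognized that denoisers are often evaluated on inputs unlike their training inputs (Park et al., 2026). None of these works determines how many additional observations that mismatch costs.

Two lines of work are closest to our proofs. The first converts one noise model into Gaussian noise. This idea rests on Blackwell (1953) and was developed by Ma and Wu (2015), Brennan et al. (2018) and Lou et al. (2024), the last of whom apply it to denoising. The second is due to Xun and Price (2026). They obtain polynomial query lower bounds for unconditional sampling from random codebooks and scores that are uninformative on atypical inputs. We borrow both ideas.

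**Addressing these limitations.** When edge signs are unknown, GGM data can give arbitrarily strong evidence for an edge, but only bounded evidence against it. Gaussian noise gives unbounded evidence in both directions, and a network trained on it may rely on the negative evidence. Known non-edges supply exactly this missing part. We quantify the effect with matching upper and lower bounds.

**Contributions.** We make three contributions:

1) We convert GGM data and known non-edges into a matrix distributed as a training input of the network. This gives a one-evaluation estimator for arbitrary sparse priors.
2) We prove that its sample complexity is optimal, including the constant, for every $\gamma>0$. The bound covers every way of fixing entries from the data.
3) We separate exact from learned scores by a factor $2/\sqrt b-1$ in sample complexity, which grows without bound as the prior gets stronger.

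**Notation.** We identify a graph with its edge set and with a vector in $\{0,1\}^N$, where $N=\binom n2$. Thus $|A|$ counts edges, and $\pi A$ is the relabeling of $A$ by a permutation $\pi$. The vector $Z$ is standard Gaussian, and $\phi,\Phi$ are the standard normal density and distribution function. Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$.

## 2 PROBLEM FORMULATION

A prior $p$ is *sparse* if all its graphs have maximum degree at most $\Delta=n^{o(1)}$. Let $A_0\sim p$ and $m=\mathbb E|A_0|>0$. The precision matrix is

$$\Theta_0=I+W,\qquad W_{ij}=W_{ji}=\pm\theta\,(A_0)_{ij},$$

where $\theta$ is known and the signs are not. The $k$ columns of $X$ are independent draws from $\mathcal N(0,\Theta_0^{-1})$, and $S=XX^\top/k$. For constants $c,\epsilon_0>0$, we assume

$$k\theta^2=(2c+o(1))\log n,\qquad k\ge n^{1+\epsilon_0}. \tag{1}$$

For comparison, the maximum likelihood step of Sevilla et al. needs $k\ge n$ when no entry is known.

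Each pair belongs to the known set $\mathcal O$ with probability $q\le1/2$, independently of everything else. We assume $q=n^{-\gamma+o(1)}$ with $\gamma\in[0,\infty]$. A constant known fraction has $\gamma=0$, and a fully unknown graph has $\gamma=\infty$.

A learned score $g$ defines the denoiser $D(\tilde a,\sigma)=\tilde a+\sigma^2g(\tilde a,\sigma)$. The exact score gives $D^*(\tilde a,\sigma)=\mathbb E[A_0\mid A_0+\sigma Z=\tilde a]$. Score matching controls

$$\operatorname{err}(\sigma)=\mathbb E\,\|(D-D^*)(A_0+\sigma Z,\sigma)\|^2,$$

which is $\sigma^4$ times the mean squared score error.

To measure the strength of the prior, let $\sigma_b=(2b\log n)^{-1/2}$. We call $p$ *$b$-denoisable* if

$$\mathbb E\,\|D^*(A_0+\sigma_bZ,\sigma_b)-A_0\|^2=o(m).$$

When $m=n^{1+o(1)}$, entrywise thresholding achieves this for every $b>1$. We therefore fix $b\in(0,1)$, where the prior matters.

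**Problem 1.** *Given $X$, the known entries $A_0^{\mathcal O}$, training graphs drawn from $p$, and evaluations of $g$, find $\hat A$ such that $|\hat A\triangle A_0|/m\to0$ in probability.*

## 3 A SHARP THRESHOLD FOR SUPPORT ESTIMATION

This section shows that the threshold for Problem 1 is

$$c^\star(b,\gamma)=b+2\sqrt{b\beta_0},\qquad \beta_0=\min\{\gamma,(1-\sqrt b)^2\}. \tag{2}$$

Section 3.1 gives the estimator. Section 3.2 builds a hard prior and its score, and Section 3.3 proves the lower bound.

The intuition behind (2) is as follows. In a training input $A_0+\sigma_bZ$, consider the fraction $n^{-\beta}$ of pairs with the lowest values. Their edge density is about $n^{-b-2\sqrt{b\beta}}$ times the average. From $X$ alone, one cannot select pairs with relative density below $n^{-c}$. Known non-edges can fill this lower tail when $\beta>\gamma$, and the tail typically contains no edge once $\beta>(1-\sqrt b)^2$.

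### 3.1 Proposed estimator

We first need independent entries. Even for the empty graph, $S$ is close to a Gaussian matrix only when $k\gg n^3$ (Bubeck et al., 2016). We instead use the lower triangular Cholesky factor $R$ of $XX^\top$, whose entries are independent for the empty graph (Bartlett, 1933). Bresler and Harbuzova (2025) use Gram–Schmidt for a related purpose. Taking absolute values cancels the first-order dependence created by the edges.

**Lemma 1.** *Let $\lambda_j=\theta R_{jj}$. The following hold uniformly over $W$ of maximum degree at most $\Delta$.*

*(i) $\max_j|\lambda_j^2/(2c\log n)-1|\to0$ in probability.*

*(ii) The joint law of $(\lambda_j)_j$ and $(|R_{ij}|)_{i>j}$ is within $o(1)$ in total variation of a law under which, given $(\lambda_j)_j$, the $|R_{ij}|$ are independent and distributed as $|\mathcal N(\lambda_j(A_0)_{ij},1)|$.*

*Proof.* See Section A.1 of the Supplementary Material (SM). ∎

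Next, we rank each pair, placing the known non-edges at the bottom. For $i>j$, write $t=|R_{ij}|$ and $\lambda=\lambda_j$. With $U$ uniform on $(0,1)$, set

$$z=\begin{cases}\Phi^{-1}(qU)&\text{for a known non-edge},\\ \Phi^{-1}\big(q+(1-q)(2\Phi(t)-1)\big)&\text{otherwise.}\end{cases} \tag{3}$$

Under the law in Lemma 1(ii), $z$ has density $\phi$ at a non-edge. At an edge it has density $f\phi$, where

$$f(z)=\frac{\exp(-\lambda^2/2)\cosh(\lambda t)}{1-q}\,\mathbb 1\{\Phi(z)\ge q\}$$

and $t$ is related to $z$ by the second line of (3). The density we want at an edge is $f_\star\phi$, with $f_\star(z)=\exp(\mu z-\mu^2/2)$ and $\mu=1/\sigma_b$.

Assume $c>c^\star$, and fix $\beta>\beta_0$ with $b+2\sqrt{b\beta}<c$. Let $\bar f\phi$ be the law $f\phi$ conditioned on $\Phi(z)\ge n^{-\beta}$. We define the following *exchange step*. Draw $z'$ with density proportional to $|\bar f-f_\star|\phi$ on the set where $\bar f-f_\star$ has the sign opposite to its sign at $z$. Then replace $z$ by $z'$ with probability

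$$\frac{f_\star(z)-\bar f(z)}{\bar f(z')-\bar f(z)}. \tag{4}$$

If these operations are undefined, or (4) lies outside $[0,1]$, keep $z$.

**Lemma 2.** *Let $\lambda^2=(2c+o(1))\log n$. For large $n$, the exchange step preserves $\mathcal N(0,1)$ and maps $f\phi$ to a law within $n^{-1-\Omega(1)}$ of $\mathcal N(\mu,1)$ in total variation.*

*Proof.* See Section A.2 of the SM. ∎

> **Algorithm 1: One-evaluation GGM estimation**
>
> **Require:** $X$, the known non-edges, $g$, $\theta$, $q$, $b$, $\beta$
> 1. Compute the Cholesky factor $R$ of $XX^\top$.
> 2. For each pair $i>j$, compute $z$ from (3), apply the exchange step, and set $\tilde A_{ij}=\sigma_bz$.
> 3. Return $\hat A=\mathbb 1\{D(\tilde A,\sigma_b)\ge1/2\}$.

**Theorem 1.** *Let $\gamma\in[0,\infty]$ and $c>c^\star(b,\gamma)$. For every sparse prior and every choice of signs, the laws of $(A_0,\tilde A)$ and $(A_0,A_0+\sigma_bZ)$ are within $o(1)$ in total variation. If $p$ is $b$-denoisable and $\operatorname{err}(\sigma_b)=o(m)$, then Algorithm 1 solves Problem 1.*

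*Proof.* Condition on $W$. At a cost of $o(1)$, pass to the law in Lemma 1(ii) and assume that all the $\lambda_j$ satisfy the hypothesis of Lemma 2. Given the $\lambda_j$, the entries of $\tilde A$ are then independent.

By Lemma 2, each non-edge has exactly the desired law. The at most $n\Delta$ edges contribute a total variation of $n^{1+o(1)}n^{-1-\Omega(1)}=o(1)$. This proves the first claim.

For the second, rounding gives $|\hat A\triangle A_0|\le4\|D(\tilde A,\sigma_b)-A_0\|^2$. With $A_0+\sigma_bZ$ in place of $\tilde A$, the right side has mean $o(m)$. Markov's inequality and the first claim finish the proof. ∎

### 3.2 A hard prior and its learned score

Now let $\gamma>0$ and $c<c^\star$. Choose $0<\beta<\beta_0$ and $0<b_1<b_2<b$ with $c<b_1+2\sqrt{b_1\beta}$. Then $c+\beta<(\sqrt{b_1}+\sqrt\beta)^2<1$, so we can fix $\rho>0$ with

$$1-(\sqrt{b_1}+\sqrt\beta)^2<\rho<1-c-\beta. \tag{5}$$

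Set

$$r=\lceil n^\rho\rceil,\quad s=\lfloor n^{2-\beta}/4\rfloor,\quad d=\log^3n,\quad m_0=dn/2,\quad K=\lceil n^{b_2m_0}\rceil.$$

**The prior.** Fix an *anchor* graph $H$ of maximum degree at most $2\log^2n$ such that

$$h_\pi:=|\pi H\setminus H|\ge \tfrac1{14}\,j\log^2n\quad\text{whenever $\pi$ moves $j$ nodes.} \tag{6}$$

Section A.3 shows that $H$ exists. Its role is to let an equivariant denoiser identify the nodes.

Let $\nu$ be the law of the graph that contains each pair outside $H$ independently with probability $d/n$, conditioned on having maximum degree at most $4d$. Draw a codebook $C_1,\dots,C_K$ independently from $\nu$. The prior $p$ is the law of

$$A_0=\Pi(H\cup C_J),$$

with the permutation $\Pi$ and the index $J$ independent and uniform. It is sparse and permutation invariant, and $m=(1+o(1))m_0$ w.h.p. over the codebook.

**The score.** For $\sigma\ge\sigma_{b_1}$, let $D$ be the exact denoiser of $\Pi(H\cup C)$ with $C\sim\nu$. This does not depend on the codebook. For $\sigma<\sigma_{b_1}$, compute $D(\tilde a,\sigma)$ as follows.

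1. Find the permutation $\hat\pi$ maximizing $\langle\pi H,\tilde a\rangle$.
2. Let $\mathcal L$ be the $s$ pairs outside $H$ on which $\hat\pi^{-1}\tilde a$ is smallest, breaking ties in a fixed order. Call $j$ *admissible* if $|C_j\cap\mathcal L|\le r$.
3. Average the graphs $A=\hat\pi(H\cup C_j)$ over admissible $j$, with weights proportional to $\exp(-\|\tilde a-A\|^2/2\sigma^2)$.

If $\hat\pi$ is not unique or no index is admissible, set $D=0$. The resulting score is permutation equivariant.

**Lemma 3.** *W.h.p. over the codebook, $\sup_{\sigma>0}\operatorname{err}(\sigma)\le n^{-\log n}$.*

*Proof.* See Section A.3 of the SM. ∎

**Lemma 4.** *W.h.p. over the codebook, $p$ is $b$-denoisable. If $c>b$, then also w.h.p. one evaluation of $D^*$ solves Problem 1 without using any known entry.*

*Proof.* See Section A.4 of the SM. ∎

### 3.3 Matching lower bound

Let the signs be independent and uniform, and treat the codebook as random. Let $\mathcal V$ be the information consisting of $\Pi$, $J$, $(C_j)_{j\ne J}$, $X$, $\mathcal O$, $A_0^{\mathcal O}$, the signs on $\Pi H$, and any independent randomness. We measure success by the F1 score $F_1=2|\hat A\cap A_0|/(|\hat A|+|A_0|)$.

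**Lemma 5.** *There is an event $\mathcal E$ of probability $1-o(1)$ such that:*

*(i) Every $\mathcal V$-measurable set $\mathcal L$ of $s$ pairs outside $H$ satisfies $\mathbb P(|C_J\cap\mathcal L|\le r,\ \mathcal E)\le 2^{-r}$.*

*(ii) Every $\mathcal V$-measurable estimate $\hat A$ has $\mathbb E F_1\to0$.*

*Proof.* See Section A.5 of the SM. ∎

**Theorem 2.** *Let $\gamma\in(0,\infty]$ and $c<c^\star(b,\gamma)$, and let the signs be independent and uniform. There is $\eta>0$ with the following property. Take any randomized estimator that uses at most $\exp(n^\eta)$ training graphs and at most $\exp(n^\eta)$ adaptive evaluations of $g$, at arbitrary inputs and noise levels. Then there are a sparse, permutation invariant, $b$-denoisable prior and an equivariant score such that*

$$\sup_{\sigma>0}\operatorname{err}(\sigma)\le n^{-\log n}\qquad\text{and}\qquad\mathbb EF_1\to0.$$

*If $c>b$, one evaluation of the exact score of the same prior solves Problem 1 without known entries.*

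*Proof.* Take $\eta=\rho/2$ and use the random instance of Section 3.2. Generate the training graphs from independent indices and permutations, which we include in $\mathcal V$.

Consider a modified run of the estimator, in which $J$ is never declared admissible and any training graph with index $J$ is replaced by the empty graph. The modified run is $\mathcal V$-measurable. In particular, so are its output and the sets $\mathcal L$ arising from its evaluations.

The true and modified runs coincide unless a training index equals $J$, or one of these sets has $|C_J\cap\mathcal L|\le r$. By Lemma 5(i), the runs differ with probability at most

$$\mathbb P(\mathcal E^c)+\exp(n^\eta)\,(K^{-1}+2^{-r})=o(1).$$

By Lemma 5(ii), the modified run has $\mathbb EF_1\to0$. Hence the true run has $\mathbb EF_1\to0$ on average over the codebook. By Markov's inequality, some codebook satisfies this together with the conclusions of Lemmas 3 and 4. ∎

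## 4 NUMERICAL ILLUSTRATION

The table evaluates formula (2); we ran no simulations. For reference, when $m=n^{1+o(1)}$, thresholding the $|R_{ij}|$ without a prior succeeds for $c>1$.

| | $\gamma=0$ | $\gamma=0.01$ | $\gamma=0.1$ | nothing known |
|---|---|---|---|---|
| $b=0.01$ | 0.010 | 0.030 | 0.073 | 0.190 |
| $b=0.1$ | 0.100 | 0.163 | 0.300 | 0.532 |
| $b=0.5$ | 0.500 | 0.641 | 0.914 | 0.914 |

**Partially unknown graphs.** A known fraction $q=1/\log n$ has $\gamma=0$. It reveals a vanishing fraction of the graph, yet for $b=0.01$ it reduces the worst-case number of observations by a factor of at least 19.

**Fully unknown graphs.** A procedure that fixes entries by bootstrapping $X$ is an estimator with $\gamma=\infty$. By Theorem 2, it cannot guarantee recovery below $2\sqrt b-b$.

**Grids.** Let $p$ be uniform over the relabelings of the $\sqrt n\times\sqrt n$ grid. Deleting $i$ edges leaves at most $i/2+\sqrt n$ components, since each component has at least four boundary edges in $\mathbb Z^2$. A component with $v$ nodes embeds in $A_0$ in at most $n4^v$ ways, and there are at most $4^n$ choices of deleted edges. Hence at most $16^nn^{i/2+\sqrt n}$ relabelings have $i$ edges outside $A_0$.

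Combining this count with bound (9) in the SM shows that $p$ is $b$-denoisable for every $b>1/2$. Algorithm 1 therefore recovers grids for $c>1/2$ when $\gamma=0$, and for $c>\sqrt2-1/2$ when nothing is known.

## 5 CONCLUSIONS

We determined the sample complexity of support estimation with a learned score as a function of how much of the graph is known. Known non-edges let the estimator reproduce the lower tail of the training noise, which data with unknown edge signs cannot do alone.

The lower bound is a worst-case statement about what a small score-matching error guarantees. Its prior is a random code and its score is chosen adversarially, so it does not show that a particular trained network fails. Unknown edge magnitudes and the regime $k\le n$ are not covered here.

# Supplementary Materials

## A PROOFS OF LEMMAS

### A.1 Proof of Lemma 1

By (1), $n\theta^2\le n^{-\epsilon_0+o(1)}$, so $\theta\Delta\to0$. The Wishart density and the Jacobian of the Cholesky map show that $R$ has density proportional to

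$$\prod_jR_{jj}^{k-j}\exp\big(-\tfrac12R_{\cdot j}^\top\Theta_0R_{\cdot j}\big).$$

Its columns are therefore independent.

Fix $j$. Let $y=(R_{uj})_{u>j}$, $w=(W_{uj})_{u>j}$, and let $M$ be the block of $\Theta_0$ on the indices above $j$. Completing the square gives

$$(1-w^\top M^{-1}w)R_{jj}^2\sim\chi^2_{k-j+1},\qquad y\mid R_{jj}\sim P:=\mathcal N(-R_{jj}M^{-1}w,M^{-1}).$$

Since $w^\top M^{-1}w\le2\theta^2\Delta$ and $n/k\to0$, chi-square concentration proves (i).

For (ii), condition on $R_{jj}$ with $\lambda_j=O(\sqrt{\log n})$, and let $Q=\mathcal N(-R_{jj}w,I)$. Under $Q$, the vector $|y|$ has the desired product law. The density of the law of $|y|$ under $P$, relative to its law under $Q$, is

$$F(t)\propto\frac{\sum_{\xi}\exp\big(-R_{jj}\sum_uw_u\xi_ut_u-\frac12\sum_{u,v}W_{uv}\xi_u\xi_vt_ut_v\big)}{\prod_u\cosh(R_{jj}w_ut_u)},$$

where $\xi$ ranges over sign vectors. The function $F$ is smooth and even in each coordinate. Write $\langle\cdot\rangle$ for the average over $\xi$ with the weights in the numerator. Then

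$$\partial_u\log F=-R_{jj}w_u\big(\langle\xi_u\rangle+\tanh(R_{jj}w_ut_u)\big)-\sum_vW_{uv}t_v\langle\xi_u\xi_v\rangle.$$

Let $T=1+\|t\|_\infty$. Given the other signs, $\xi_u$ has mean $-\tanh\big(t_u(R_{jj}w_u+\sum_vW_{uv}\xi_vt_v)\big)$. This differs from $-\tanh(R_{jj}w_ut_u)$ by at most $\theta\Delta T^2$. In particular, $|\langle\xi_u\xi_v\rangle|\le\theta\Delta T^2$ when $w_u=0$ and $v\ne u$. Hence

$$|\partial_u\log F|\le\begin{cases}\theta^2\Delta^2T^3&\text{if }w_u=0,\\(1+\lambda_j)\theta\Delta T^2&\text{if }w_u\ne0.\end{cases}$$

The second case occurs for at most $\Delta$ indices. Under $P$, each coordinate has variance at most 2 and mean at most $2\lambda_j\sqrt\Delta$ in absolute value, so $\mathbb E_PT^6=n^{o(1)}$.

The Gaussian log-Sobolev inequality (Gross, 1975) states that $\mathbb E_Q[F\log F]\le\frac12\mathbb E_Q[F\|\nabla\log F\|^2]$ when $\mathbb E_QF=1$. Since $\|\nabla\log F\|^2$ depends only on $|y|$, the Kullback–Leibler divergence between the two laws of $|y|$ is at most

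$$\tfrac12\mathbb E_P\|\nabla\log F\|^2\le n^{o(1)}(n\theta^4+\theta^2).$$

The sum over the $n$ columns is $n^{o(1)}\big((n\theta^2)^2+n\theta^2\big)=o(1)$. Pinsker's inequality and (i) give (ii). ∎

### A.2 Proof of Lemma 2

**Truncation.** If $\beta>\gamma$, then $q>n^{-\beta}$ for large $n$, so $\bar f=f$. Otherwise $\beta>(1-\sqrt b)^2$, and thus $c+\beta>(\sqrt b+\sqrt\beta)^2>1$. On the set $q\le\Phi(z)<n^{-\beta}$ we have $t=O(n^{-\beta})$ and $f\le n^{-c+o(1)}$. The removed mass is then at most $n^{-c-\beta+o(1)}=n^{-1-\Omega(1)}$. It remains to show that the step preserves $\phi$ and maps $\bar f\phi$ exactly to $f_\star\phi$.

**Single crossing.** On the half-line where $\bar f>0$,

$$\log(\bar f/f_\star)=-\lambda^2/2+\log\cosh(\lambda t)-\mu z+\mu^2/2+\text{const}, \tag{7}$$

with a bounded constant.

The relation $1-\Phi(z)=2(1-q)(1-\Phi(t))$ gives $z/t\to1$ as $t\to\infty$, uniformly in $q\le1/2$. The derivative $dz/dt$ is the ratio of the normal hazard rates at $t$ and $z$, so it also tends to 1. Moreover, $\lambda/\mu\to\sqrt{c/b}>1$. Hence there is a constant $t_0$ such that, for large $n$, the $t$-derivative $\lambda\tanh(\lambda t)-\mu\,dz/dt$ of (7) is at least 1 on $t\ge t_0$.

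For $t\le t_0$, the condition $\Phi(z)\ge n^{-\beta}$ gives $z\ge-\sqrt{2\beta\log n}$. So (7) is at most

$$(-c+2\sqrt{b\beta}+b+o(1))\log n<0.$$

Consequently, there is $z_0$ with $\bar f<f_\star$ below $z_0$ and $\bar f>f_\star$ above $z_0$.

**The exchange.** For $z<z_0<z'$ we have $\bar f(z)<f_\star(z)<f_\star(z')<\bar f(z')$. Thus (4) lies in $[0,1]$ for moves in either direction. Let

$$\tau=\int(\bar f-f_\star)_+\phi=\int(f_\star-\bar f)_+\phi.$$

For points on opposite sides of $z_0$, the density of a move from $z$ to $z'$, relative to $\phi(z')$, is

$$\kappa(z,z')=\frac{|\bar f-f_\star|(z)\;|\bar f-f_\star|(z')}{\tau\,|\bar f(z')-\bar f(z)|}.$$

This is symmetric, so $\phi$ is preserved. Starting from $\bar f\phi$, the output density at $z$, relative to $\phi$, is

$$\bar f(z)+\int\kappa(z,z')\big(\bar f(z')-\bar f(z)\big)\phi(z')\,dz'=\bar f(z)+(f_\star-\bar f)(z)=f_\star(z).\qquad∎$$

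### A.3 Proof of Lemma 3

Call a quantity *negligible* if it is at most $\exp(-\Omega(\log^3n))$. The degree condition defining $\nu$ fails with negligible probability. Probabilities under $\nu$ are therefore at most twice those under the product law.

**The anchor.** We use the standard argument for the asymmetry of random graphs (cf. Kim et al., 2002). Draw $H$ with edge probability $\log^2n/n$. A permutation moving $j$ nodes moves at least $j(n-2)/2$ pairs, and these contain at least $j(n-2)/6$ disjoint couples $(e,\pi e)$.

The events $\{e\in H,\ \pi e\notin H\}$ for these couples are independent, and their expected number is at least $j\log^2n/7$. By Chernoff's bound, (6) fails for $\pi$ with probability at most $\exp(-j\log^2n/56)$. At most $n^j$ permutations move $j$ nodes, so (6) holds w.h.p. So does the degree bound.

**Low noise.** Let $\mu_1=1/\sigma_{b_1}$, define $z_1$ by $\Phi(-z_1)=n^{-\beta}$, and write the input as $\tilde a=\Pi(H+C_J+\sigma Z)$. Let $\mathcal G$ be the event that all of the following hold:

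(a) For all $\pi\ne\mathrm{id}$, $|\pi H\cap C_J|\le h_\pi/2$ and $\langle\pi H-H,Z\rangle<\mu_1h_\pi/2$.

(b) At least $s$ pairs outside $H\cup C_J$ have $Z_e\le-z_1$.

(c) At most $r$ edges of $C_J$ have $Z_e\le-z_1-\mu_1$.

For a given $\pi$, (a) fails with probability at most $2^{h_\pi+1}(d/n)^{h_\pi/2}+n^{-b_1h_\pi/8}$. By (6), the sum over $\pi$ is negligible.

Given $C_J$, the counts in (b) and (c) are binomial. The first has mean $(2-o(1))s$. The second has mean at most $n^{1-(\sqrt{b_1}+\sqrt\beta)^2+o(1)}$, which is $o(r)$ by (5). So $\mathbb P(\mathcal G^c)$ is negligible.

Now let $\sigma<\sigma_{b_1}$. On $\mathcal G$, for every $\pi\ne\mathrm{id}$,

$$\langle\pi H-H,\,H+C_J+\sigma Z\rangle\le-h_\pi/2+\sigma\langle\pi H-H,Z\rangle<0.$$

Hence $\hat\pi=\Pi$. By (b), all values on $\mathcal L$ are at most $-\sigma z_1$, and (c) then shows that $J$ is admissible.

Fix the codebook. The denoiser $D$ is the posterior mean of $A_0$ conditioned on $\{\hat\pi=\Pi,\ J\text{ admissible}\}$, whenever this event is possible. Each coordinate of $D-D^*$ is therefore at most $\mathbb P(\mathcal G^c\mid\tilde a)$ in absolute value. Thus

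$$\operatorname{err}(\sigma)\le N\,\mathbb P(\mathcal G^c\mid\text{codebook})$$

for all such $\sigma$ simultaneously, and Markov's inequality gives the claimed bound.

**High noise.** We use soft covering (Han and Verdú, 1993). The density of $\mu_1C+Z$ relative to $Z$ is $G_C(y)=\exp(\mu_1\langle C,y\rangle-\mu_1^2|C|/2)$. Fix a pair $e$, and let $\psi(C)$ be $C_e$ or $1-C_e$.

Split $G_C$ according to whether it exceeds $\Lambda=n^{(b_1+b_2)m_0/2}$. Cauchy–Schwarz on the bounded part gives

$$\mathbb E\Big|\frac1K\sum_j\psi(C_j)G_{C_j}(Z)-\mathbb E_{C\sim\nu}\psi(C)G_C(Z)\Big|\le\sqrt{\Lambda/K}+2\,\mathbb P\big(G_C(\mu_1C+Z)>\Lambda\big). \tag{8}$$

Given $C$, the variable $\log G_C(\mu_1C+Z)$ is Gaussian with mean $b_1|C|\log n$ and variance twice that. For each fixed $\epsilon>0$, we have $|C|\le(1+\epsilon)m_0$ except with negligible probability. So (8) is negligible.

Therefore, w.h.p. over the codebook and for all $e$, the laws of $(C_e,C+\sigma_{b_1}Z)$ for $C=C_J$ and for $C\sim\nu$ are within a negligible total variation $\delta$. This persists after adding $H$, adding more noise, and relabeling by $\Pi$.

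For $\sigma\ge\sigma_{b_1}$, let $p_\sigma$ and $p^\circ_\sigma$ be the two resulting densities of the input. Then

$$\int p_\sigma|D_e^*-D_e|\le\int|p_\sigma D_e^*-p_\sigma^\circ D_e|+\int|p_\sigma-p^\circ_\sigma|\le4\delta.$$

Hence $\operatorname{err}(\sigma)\le4N\delta\le n^{-\log n}$. ∎

### A.4 Proof of Lemma 4

Fix $b'\in(b_2,b)$. Suppose that a graph $B$ is independent of $(C_j)_{j\ne J}$ and misses $o(m_0)$ edges of $A_0$ w.h.p. Suppose also that, given $A_0$, it contains each non-edge independently with probability at most $2n^{-b'}$. We claim that w.h.p. every graph in the support of $p$ nearest to $B$ is within $o(m_0)$ of $A_0$.

A nearest graph $A$ maximizes $|A\cap B|-|A\setminus B|$. W.h.p., this quantity equals $(1+o(1))m_0$ at $A_0$, and $|B|\le2n^{2-b'}$. Fix any $\epsilon>0$ with $(1-\epsilon)b'>b_2$, and let $\ell=\lceil(1-\epsilon)m_0\rceil$. For $j\ne J$ and any $\pi$,

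$$\mathbb P\big(|\pi C_j\cap B|\ge\ell\mid B\big)\le2\binom{|B|}{\ell}(d/n)^\ell\le n^{-(b'-o(1))\ell}.$$

There are at most $Kn!=n^{(b_2+o(1))m_0}$ such choices, and $|H|=o(m_0)$. So w.h.p. none of them gives a nearest graph.

The remaining candidates are relabelings $A$ of $A_0$. If $A$ is at least as near to $B$ as $A_0$ is, then $|A\setminus B|\le|A_0\setminus B|=o(m_0)$. If also $|A\setminus A_0|=i\ge\epsilon m_0$, then $B$ contains $(1-o(1))i$ of these $i$ non-edges. This has probability at most

$$2^i(2n^{-b'})^{(1-o(1))i}=n^{-(b'-o(1))i}. \tag{9}$$

Since this is $o(1/n!)$, the claim follows.

First take $B=\{e:(A_0)_e/\sigma_b+Z_e>\sqrt{2b'\log n}\}$. A nearest graph has error $o(m_0)$ w.h.p. and $O(m_0)$ always. Its mean squared error is thus $o(m_0)$, and that of the posterior mean is no larger. Markov's inequality over the codebook gives $b$-denoisability.

If $c>b$, take $B=\{(i,j):|R_{ij}|>\sqrt{2b'\log n}\}$. By Lemma 1, it meets the assumptions up to $o(1)$ in total variation. The average $D^*(B,1/n)$ puts weight at most $Kn!\exp(-n^2/2)=o(1)$ on graphs that are not nearest to $B$. Rounding it therefore solves Problem 1, and Markov's inequality again transfers this to most codebooks. ∎

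### A.5 Proof of Lemma 5

Since $\Pi$ belongs to $\mathcal V$, we may relabel the data so that $\Pi=\mathrm{id}$. Write $C=C_J$. Let $\mathcal E$ be the event that $C$ has maximum degree at most $2d$ and $|\mathcal O|\le s/2$. It holds w.h.p. because $\beta<\gamma$.

**The likelihood ratio of one edge.** Let $W'$ be a weight matrix with entries in $\{0,\pm\theta\}$ and maximum degree at most $5d$, which vanishes at $e=\{u,v\}$. Put $\Sigma=(I+W')^{-1}$. Giving $e$ the weight $\pm\theta$ multiplies the likelihood by

$$\big[(1\pm\theta\Sigma_{uv})^2-\theta^2\Sigma_{uu}\Sigma_{vv}\big]^{k/2}\exp(\mp k\theta S_{uv}).$$

Since $\|\Sigma-I\|=o(1)$, the logarithm of the bracket is $\pm2\theta\Sigma_{uv}-(1+o(1))\theta^2$. The average of this factor over the two signs is therefore

$$L_e(W')=n^{-c+o(1)}\cosh\big(k\theta(S_{uv}-\Sigma_{uv})\big), \tag{10}$$

uniformly in $e$, $W'$ and $X$. In particular, $L_e\ge n^{-c-o(1)}$ for every possible dataset.

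**Proof of (i).** Let $\mathcal L'=\mathcal L\setminus\mathcal O$. Condition on $\mathcal V$ and on the signed edges of $C$ outside $\mathcal L'$. We may assume that these edges have maximum degree at most $2d$ and that $|\mathcal L'|\ge s/2$, since otherwise $\mathcal E$ fails.

Let $\omega=d/(n-d)$. Subject to the degree cap, a signed configuration with $i$ edges in $\mathcal L'$ has posterior probability proportional to $(\omega/2)^i$ times its likelihood. Let $P_i$ be the total probability of these configurations.

Suppose $i<2r$. At least $s/2-4rn\ge s/4$ pairs of $\mathcal L'$ share no node with the $i$ edges present, and each of them can be added without violating the cap. Every configuration with $i+1$ edges arises in at most $i+1$ ways. By (10),

$$(i+1)P_{i+1}\ge\frac s4\,\omega\,n^{-c-o(1)}P_i .$$

Thus $P_{i+1}\ge n^{1-\beta-c-\rho-o(1)}P_i\ge2P_i$, by (5). It follows that

$$\sum_{i\le r}P_i\le2^{-r}\sum_{i\le r}P_{i+r}\le2^{-r}.$$

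**Proof of (ii).** If $|\hat A|>m_0\log n$, then $F_1=O(1/\log n)$. So we may assume $|\hat A|\le m_0\log n$. The edges in $H$ or $\mathcal O$ number $o(m_0)$ in expectation.

Fix $c'\in(c,1)$, and let $W^e$ be $W$ with the entry at $e$ set to zero. For $e\notin H\cup\mathcal O$, Bayes' rule gives

$$\mathbb P(e\in C\mid\mathcal V,W^e)\le\omega L_e(W^e).$$

The expected number of such edges in $\hat A\cap C$ with $L_e(W^e)\le n^{c'}$ is therefore at most $\omega n^{c'}m_0\log n=o(m_0)$.

It remains to count the edges with $L_e(W^e)>n^{c'}$. Condition on $W$, take $e=\{u,v\}\in C$, and let $\Sigma=(I+W^e)^{-1}$. The variable $S_{uv}$ has variance $O(1/k)$. By the resolvent identity, its mean is within $(1+o(1))\theta$ of $\Sigma_{uv}$. Chebyshev's inequality gives

$$k\theta|S_{uv}-\Sigma_{uv}|\le(2c+o(1))\log n$$

w.h.p., uniformly in $W$ and $e$. By (10), $L_e(W^e)\le n^{c+o(1)}$ w.h.p., so these edges also number $o(m_0)$ in expectation.

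Hence $\mathbb E|\hat A\cap A_0|=o(m_0)$. Since $|A_0|\ge m_0/2$ w.h.p., we conclude that $\mathbb EF_1\to0$. ∎
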